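# Sharing Designs Without Sharing Outcomes: The Price of Privacy in Collaborative Optimization via Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization via consensus, clients publish their designs and withhold their outcomes. We ask how little the designs can be made to reveal. Suppose $K$ clients each run $T$ experiments in $D$ dimensions, with Gaussian noise of known variance, on objectives of Hölder smoothness $s>2$ that share a nondegenerate interior maximizer. A protocol has leakage at most $\delta$ if that maximizer alone determines the law of its public designs to within total variation $\delta$. We prove that every such protocol has worst-case regret per client
$$\Omega\Big(\min\Big\{T,\ \sqrt{T/K}+\delta^{-(D+2)/(s-1)}/K\Big\}\Big),$$
even if a trusted orchestrator sees all outcomes. For $s\ge 2+2/D$ and $K$ at most a small power of $T$ (bounded when $s=2+2/D$), a consensus protocol attains this rate up to logarithmic factors, for any prescribed consensus matrices. For the squared exponential kernel, zero leakage forces linear regret. Under a similar limit on $K$, any polynomially small leakage costs only logarithmic factors.

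## 1 Introduction

Laboratories that tune similar processes can save experiments by working together. They may be willing to discover a good design jointly, yet unwilling to disclose their yields or how their own process behaves away from that design.

Yue et al. (2023) proposed collaborative Bayesian optimization via consensus (CBOC) for such settings. Each client announces a design and experiments at a weighted average of all the announcements. They state a regret bound of order $\sqrt T$ up to logarithms, and they argue that some privacy is retained because outcomes are never transmitted. This raises our question: **How private can sharing only designs be made, and at what cost in regret?**

There are two difficulties. First, every experiment is a known function of the announcements, so a client cannot act on its data in secret. Second, any successful protocol discloses the optimal design. The strongest available goal is to disclose nothing else, and we take the distance from that goal as the measure of leakage. Our results concern objectives with a common nondegenerate interior maximizer, observed in Gaussian noise of known variance.

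- **A lower bound for all protocols.** For smoothness $s>2$, leakage $\delta$ forces total regret of order at least $\min\{KT,\delta^{-(D+2)/(s-1)}\}$. This holds however noise is added, and even if the messages are encrypted and only the experiments are visible.
- **A matching consensus protocol.** For $s\ge2+2/D$ and $K$ in the range of Corollary 1, this cost simply adds to the non-private total regret $\sqrt{KT}$, up to logarithms. The protocol keeps the consensus step but replaces the expected improvement (EI) proposals.
- **The squared exponential kernel.** For the kernel analyzed by Yue et al., perfect privacy forces linear regret. Leakage $T^{-p}$, for any fixed $p$, is compatible with regret $\tilde O(\sqrt{T/K})$ per client when $K\le T^{1/(4D+8)}$.

Sec. 2 shows that CBOC leaks and Sec. 3 reviews earlier work. Sec. 4 contains the model, the protocol and the theorems, and Sec. 5 lists open problems. Full proofs are in the Appendix.

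## 2 Motivation

Consider a CBOC client that uses EI with a zero-mean Gaussian process and the kernel $\mathcal K(x,x')=e^{-|x-x'|^2/2}$ on $[-1,1]^D$. Let its two initial designs be $\pm u$, where $u=e_1/2$, and call the outcomes $y_\pm$. The posterior variance is even in $x_1$. The odd part of the posterior mean is a positive multiple of
$$(y_+-y_-)\,[\mathcal K(x,u)-\mathcal K(x,-u)].$$
The bracket has the sign of $x_1$, and its $x_1$-derivative is positive at $x_1=0$. EI has a positive derivative in the mean. Hence every EI maximizer satisfies $\operatorname{sign}x_1=\operatorname{sign}(y_+-y_-)$ almost surely.

Now take an objective $f$ maximized at the origin, and its mirror image in $x_1$. They have the same optimal design. With noise variance $v^2$, the first announcement already separates them by total variation at least
$$2\Phi\big(|f(u)-f(-u)|/(\sqrt2\,v)\big)-1 .$$
This does not shrink with $T$, and it tends to one as $v\to0$ if $f(u)\ne f(-u)$. One might hope that better proposals remove the problem entirely.

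*Hypothesis: clients can optimize at the pooled-data rate while their designs reveal only the optimal design.*

We show that the exact version is false, and we determine how nearly it can hold.

## 3 Related Work

Al Kontar (2024) notes that shared designs may compromise privacy and asks for the trade-off with performance when they are perturbed. Rane et al. (2026) observe that CBOC has no formal adversary model, and they study attacks on a different method that shares gradients. Three other lines of work are relevant.

(i) **Private optimization.** Differential privacy protects individual records or agents (Kusner et al., 2015; Dai et al., 2021; Maciazek, 2026). It does not aim to hide a response surface on which many records agree. Tsitsiklis et al. (2021) hide the target of a search from an observer of the queries, which is the complement of our goal. The closest bandit work is Guo et al. (2022). They recover rewards from the actions of standard finite-armed algorithms, and remark that explore-then-commit prevents this at regret $T^{2/3}$.

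(ii) **Functional privacy.** Feigenbaum et al. (2006) introduced the requirement that an approximation reveal no more than the exact answer. Our leakage is their notion applied to noisy sequential experiments. Releasing a coin whose bias is a bounded unbiased estimate is a device of Indyk and Woodruff (2006).

(iii) **Bias and variance.** Low (1995) and Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds for non-adaptive observations. The exponent $(D+2)/(s-1)$ is the usual exponent of that trade-off for a derivative at a point. Our estimator uses the imaginary-noise identity of Stefanski (1989), and its truncation resembles that of the higher-order estimators of Robins et al. (2008). Local polynomial fits on shrinking windows appear in Belitser et al. (2012). The $\sqrt{T/K}$ term follows the argument of Shamir (2013).

We know of no earlier minimax rate for regret under this form of privacy.

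## 4 The Private Consensus Framework

### 4.1 Setting the Stage

Let $\mathcal X=[-1,1]^D$, $\Theta=[-\frac14,\frac14]^D$, $K\ge1$ and $T\ge2$. In round $t$, client $k$ experiments at $\xi_k^{(t)}\in\mathcal X$ and observes $f_k(\xi_k^{(t)})$ plus independent $\mathcal N(0,v^2)$ noise, where $v>0$ is known. Initial designs count as rounds.

In a **consensus protocol**, client $k$ announces a proposal $x_k^{(t)}\in\mathcal X$ computed from its own outcomes, its private coins and all earlier proposals. Its experiment is
$$\xi_k^{(t)}=\sum_jW^{(t)}_{kj}x_j^{(t)},$$
where the doubly stochastic matrices $W^{(t)}$ are prescribed in advance. The transcript consists of all proposals and experiments.

In a **general protocol**, an orchestrator chooses each round's experiments from all earlier outcomes and a secret random seed. The transcript consists of the experiments only. Lower bounds for general protocols therefore apply to consensus protocols, including those with data-dependent matrices.

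For $s>2$ and $\theta\in\Theta$, let $\mathcal F_s(\theta)$ be the set of $f$ with $\|f\|_{C^s}\le B$ and
$$f(\theta)-f(x)\ge a|x-\theta|^2\qquad(x\in\mathcal X).\tag{1}$$
The norm bounds all derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s+1-\lceil s\rceil$ of the top derivatives. Define $\mathcal F_{\rm SE}(\theta)$ in the same way, using the reproducing kernel Hilbert space (RKHS) norm of $\mathcal K$. We fix known constants $0<a\le1/(10D)$ and $B\ge B_0$, where $B_0$ depends only on $s$ and $D$, and $B_0=2$ for $\mathcal F_{\rm SE}$.

A profile is a tuple $\mathbf f=(f_1,\dots,f_K)\in\mathcal F(\theta)^K$. The clients share $\theta$ and may differ in every other respect. Write $P_{\mathbf f}$ for the law of the transcript. We define
$$\text{leakage}=\sup_{\theta\in\Theta}\ \sup_{\mathbf f,\mathbf g\in\mathcal F(\theta)^K}\mathrm{TV}(P_{\mathbf f},P_{\mathbf g}),\qquad R_{k,T}=\sum_{t=1}^T\big[f_k(\theta)-f_k(\xi_k^{(t)})\big].$$
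Some condition like (1) is needed. If the class contained arbitrarily small multiples of $f$, leakage $\delta$ would put the transcript within $\delta$ of one generated by pure noise.

Constants $c,C>0$ depend only on $s,D,a,B,v$. We put
$$q=\frac{D+2}{s-1},\qquad N=KT,\qquad L=\log N,\qquad A=\max\{\sqrt N,\delta^{-q}\}.$$

### 4.2 Private Optimization via Consensus

The law of a random sign is determined by its mean. If that mean depends only on $\theta$, the sign reveals nothing else, however the variance of the underlying estimate depends on $f_k$. Our clients communicate only through such signs.

We describe the protocol for large $N$ and $\sqrt N\le\delta^{-q}\le N$. Appendix A.2 reduces the other cases to this one. The width $w$, the grid density $\nu$ and the estimator depend on $r$ and are specified in Sec. 4.3.

> **Algorithm 1.** Start with center $z=0$ and radius $r=1/4$. While $r\ge A^{-1/2}$, run the following stage.
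>
> 1. For each coordinate $i$, repeat $\lceil L^2\rceil$ times:
>    - **Sweep.** All clients propose the points of $\nu^{-1/D}\mathbb Z^D\cap(z+[-3w,3w]^D)$ in the same order, and then do so a second time.
>    - **Estimate.** Each client computes $\hat\theta$ from its outcomes in these two sweeps only.
>    - **Vote.** Each client draws $X\in\{\pm1\}$ with mean $(\hat\theta_i-z_i)/(2r\sqrt K)$, clipped to $[-1,1]$, and proposes $z+rXe_i$.
> 2. For each $i$, add to $z_i$ the average vote for that coordinate multiplied by $2r\sqrt K$. Project $z$ onto $\Theta$ and halve $r$.
>
> After the last stage, all clients propose $z$. Stop whenever round $T$ is completed.

During a sweep the proposals coincide, so every $W^{(t)}$ leaves them unchanged. Each estimate supplies a single vote, because correlations between votes would leak its covariance.

### 4.3 Designing the Estimator

For a stage of radius $r$, set
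$$b=L^{-4}\min\{(\delta r)^{1/(s-1)},\,r\sqrt K\},\quad w=\max\{r,b\},\quad \rho=b/L^2,\quad h_j=\min\{w,(2^{-j}\rho)^{1/(s-1)}\}.$$
Let $J$ be the largest integer with $2^{-J}\rho\ge b^{s-1}$. Write $\sigma(h)=(\nu h^{D+2})^{-1/2}$, and take the smallest $\nu$ such that
$$\nu^{-1/D}\le\rho,\qquad \sigma(h_0)\le\rho/L,\qquad \sigma(b)\le r\sqrt K/L^5.\tag{2}$$
Let $P_{u,h}$ be the least-squares polynomial of degree at most $\lceil s\rceil-1$, fitted to one sweep's data in $u+[-h,h]^D$.

**Pilot.** Using the first sweep, call a grid point $u\in z+[-2w,2w]^D$ a candidate if $|\nabla P_{u,h_0}(u)|\le C_1\rho$, where $C_1$ is a large constant. Let $\tilde\theta$ be the candidate with the largest $P_{u,h_0}(u)$, and let $H=\nabla^2P_{\tilde\theta,h_0}(\tilde\theta)$. If there is no candidate, or if $H\preceq-aI$ fails, return $\hat\theta=z$.

**Correction.** To each outcome of the second sweep, privately add $\sqrt{-1}$ times an independent $\mathcal N(0,v^2)$ variable. From these complex data form
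$$G_0(x)=H(x-\tilde\theta),\qquad G_j=\nabla P_{\tilde\theta,h_j},\qquad \Delta_j=G_j-G_{j-1}\quad(1\le j\le J).$$
Matching powers of $\lambda$ gives a unique formal series $x(\lambda)=\tilde\theta+\sum_{j\ge1}x_j\lambda^j$ with
$$x(\lambda)=\tilde\theta-H^{-1}\sum_{j=1}^J\lambda^j\Delta_j(x(\lambda)).\tag{3}$$
Return $\hat\theta=\tilde\theta+\operatorname{Re}\sum_{j=1}^Jx_j$.

At $\lambda=1$, equation (3) says that the finest gradient estimate $G_J$ vanishes. Truncating the series discards products of several fine-scale terms, which have small mean and large variance.

### 4.4 Theoretical Analysis

**Theorem 1 (Lower bound).** *Let $s>2$ and $\delta\in[0,1]$. For every general protocol with leakage at most $\delta$ on $\mathcal F_s$, there is a profile with $f_1=\dots=f_K$ such that*
$$\frac1K\sum_k\mathbb ER_{k,T}\ge c\min\Big\{T,\ \sqrt{T/K}+\frac{\delta^{-q}}K\Big\}.$$
*On $\mathcal F_{\rm SE}$, for $\delta\le e^{-3}$, the same holds with $\delta^{-q}$ replaced by $\big(\log\frac1\delta/\log\log\frac1\delta\big)^{D+2}$. For $\delta=0$, both bounds are $cT$.*

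**Theorem 2 (Upper bound).** *Let $s\ge2+2/D$, $\delta\in(0,1]$ and $\gamma=\min\{2,D-q\}/(D+2)$. For any prescribed matrices $W^{(t)}$, there is a consensus protocol with leakage at most $\delta$ on $\mathcal F_s$ such that, for every profile and every $k$,*
$$\mathbb ER_{k,T}\le CL^C\min\{T,\ A/K+A^{1-\gamma}\}.$$

**Corollary 1.** *(i) If $s\ge2+2/D$ and $K=O(T^{\gamma/2})$, the minimax regret per client at leakage $\delta$ on $\mathcal F_s$ is*
$$\tilde\Theta\big(\min\{T,\ \sqrt{T/K}+\delta^{-q}/K\}\big),$$
*for both consensus and general protocols.*

*(ii) On $\mathcal F_{\rm SE}$, for each fixed $p>0$ and $K\le T^{1/(4D+8)}$, some consensus protocol has leakage at most $T^{-p}$ and regret $\tilde O(\sqrt{T/K})$ per client.*

Under the conditions of (i), privacy costs at most logarithmic factors down to $\delta=N^{-1/(2q)}$. At the square of that value, regret is already linear. A client working alone publishes nothing and can attain $\tilde O(\sqrt T)$. So once $\delta^{-q}$ exceeds $K\sqrt T$ by more than logarithmic factors, every collaboration with public experiments is worse than isolation in the worst case.

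**Proof Sketch.** For Theorem 1, we move the maximizer across the domain in steps of order $\delta$. Each step adds a narrow bump, which is hard to detect, and then passes to a standard objective with the same maximizer, which the transcript must conceal. The obstacle is that an adaptive protocol might concentrate its experiments on the bump. We prove a self-bounding inequality for the total variation along a line, valid until the experiments crowd that line. We then show that no coordinate subspace through $\theta$ is likely to be the first to become crowded.

For Theorem 2, the imaginary noise makes each $x_j$ exactly unbiased for its noiseless counterpart. Cauchy's estimate on a large circle in $\lambda$ bounds the truncation bias. The same estimate on a small circle bounds the fluctuations. The votes are then close in law to votes generated from $\theta$ alone.

## 5 Discussion and Conclusion

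Withholding outcomes does not by itself keep them private. With redesigned proposals, the consensus architecture nevertheless matches a trusted orchestrator up to logarithms, in the range of Corollary 1(i).

Algorithm 1 is meant to establish the rate. It is not tuned for small budgets, and it relies on the noise law being known. We leave open (i) the exact rate for $2<s<2+2/D$ or for very large $K$, (ii) the exact cost of superpolynomially small leakage on $\mathcal F_{\rm SE}$, and (iii) clients whose optimal designs are close but unequal.

# Appendix

## A Technical Results

The supporting lemmas are in Appendix B.

### A.1 Proof of Theorem 1

All profiles in this proof are homogeneous. Let $F_\theta(x)=e^{-|x-\theta|^2/2}$. Since $|x-\theta|^2\le4D$, it satisfies (1) with constant $1/(5D)$, and it belongs to both classes.

**Step 1: bounds that do not use privacy.** The first round does not depend on the objective. So for one of $\theta=\pm e_1/4$, the expected regret per client is at least $a/16$.

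Next take $\theta=\pm de_1$ with $d=c_0N^{-1/4}$. Let $Q_\pm=\mathbb E_\pm\sum(\xi_1\mp d)^2$, where the sum runs over all $N$ experiments and $\xi_1$ is the first coordinate. We have $|F_{de_1}(x)-F_{-de_1}(x)|\le Cd|x_1|$.

If $Q_+\le Nd^2$, the chain rule bounds the Kullback–Leibler divergence by $Cd^2\,\mathbb E_+\sum\xi_1^2\le4CNd^4$. For small $c_0$, Pinsker's inequality then gives total variation at most $1/2$. Since $(\xi_1-d)^2+(\xi_1+d)^2\ge2d^2$, it follows that $Q_++Q_-\ge Nd^2$. In either case $\max Q_\pm\ge Nd^2/2$, so the regret per client is at least $c\sqrt{T/K}$.

The first-round bound covers the remaining term when $\delta$ is bounded away from zero. The case $\delta=0$ follows by letting $\delta\to0$. We therefore assume that $\delta$ is positive and small.

**Step 2: crowding.** Put $\alpha=2^{-D-5}$, $\eta=\delta/\alpha$ and $\Lambda=9/\alpha$. In this proof, $b$ and $\omega$ are those of Lemma 1. Let
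$$t_0=\min\{T,\lfloor c_1b^{-(D+2)}/K\rfloor\},\qquad n=Kt_0,$$
with $c_1$ small. It suffices to prove regret at least $ct_0$ per client when $t_0\ge1$, because the first-round bound handles $t_0=0$.

Draw $\theta$ uniformly from $\Theta\cap\eta\mathbb Z^D$ and use the objective $F_\theta$. An axis-parallel line of this grid has at most $1/(2\eta)$ steps and at least $1/(3\eta)$ points. The weight $\omega$ is unimodal, with maximum $1$ and integral $2b$, and $\eta\le b$. Hence
$$\sum_{u\in\eta\mathbb Z}\omega(x-u)\le3b/\eta\qquad(x\in\mathbb R).\tag{4}$$
For $I\subseteq[D]$, define
$$N_I^t=\sum_{\xi}\ \prod_{i\in I}\omega(\xi_i-\theta_i),$$
where the sum runs over the experiments of rounds $1,\dots,t$. Call $I$ *crowded* at round $t\le t_0$ if $N_I^t>n(\Lambda b)^{|I|}$. The empty set is never crowded.

Let $\ell$ be the grid line through $\theta$ in direction $i$. Let $\tau_\ell$ be the first round at which $[D]\setminus\{i\}$ is crowded, or $t_0$ if there is none. Let $Z_\ell$ list the experiments of rounds $1,\dots,\tau_\ell$. As functions of the transcript, $\tau_\ell$ and $Z_\ell$ involve $\theta$ only through $\ell$.

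**Step 3: the law of $Z_\ell$ is nearly constant along $\ell$.** List the points of $\ell$ in order as $\theta^0,\theta^1,\dots$. Let $p_j$ be the density of $Z_\ell$ under $F_{\theta^j}$, relative to a common dominating measure. Put $S=\sum_j\mathrm{TV}(p_{j-1},p_j)$.

Lemma 1 supplies $g_j\in\mathcal F(\theta^j)$ close to $F_{\theta^{j-1}}$. Define the following function of $Z_\ell$:
$$V_j=v^{-2}\sum_{t<\tau_\ell}\sum_k(g_j-F_{\theta^{j-1}})^2(\xi_k^{(t)}).$$
Lemma 2 compares $F_{\theta^{j-1}}$ with $g_j$. The leakage bound compares $g_j$ with $F_{\theta^j}$. Together they give
$$\mathrm{TV}(p_{j-1},p_j)\le\delta+4\int p_{j-1}\sqrt{V_j}.\tag{5}$$
The set $[D]\setminus\{i\}$ is not crowded before $\tau_\ell$. By Lemma 1 and (4),
$$\sum_jV_j\le C\eta^2b^2\cdot\frac{3b}\eta\cdot n(\Lambda b)^{D-1}\le C\eta\,nb^{D+2}.$$
By Cauchy–Schwarz, $\sum_j\sqrt{V_j}\le C\sqrt{c_1}\le\alpha/16$ on every trajectory, for small $c_1$. Moreover,
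$$\int\max_jp_j\le\int p_0+\sum_j\int(p_j-p_{j-1})^+=1+S.$$
Summing (5) yields $S\le\alpha/2+(\alpha/4)(1+S)$. Therefore $S\le\alpha$.

Comparing each point of $\ell$ with $\theta^0$ gives the following consequence.

($*$) *Fix a direction, and let $E$ be an event determined by $(\theta,Z_\ell)$. Suppose that for every $\ell$ and every value of $Z_\ell$, at most a fraction $\pi$ of the points $\theta\in\ell$ satisfy $E$. Then $\mathbb P(E)\le\pi+\alpha$.*

**Step 4: crowding is unlikely.** For nonempty $I$, take the direction $i=\min I$. Let $E_I$ be the event that, at some round $t\le\tau_\ell$, the set $I$ is crowded and $I\setminus\{i\}$ is not. If any set becomes crowded, then some $E_I$ occurs: take the first such round and an inclusion-minimal crowded set.

Fix $\ell$ and $Z_\ell$. Let $t'$ be the last round up to $\tau_\ell$ at which $I\setminus\{i\}$ is not crowded. If there is none, $E_I$ fails. The round $t'$ does not depend on $\theta_i$. By (4), the average of $N_I^{t'}$ over $\theta\in\ell$ is at most
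$$9b\,N^{t'}_{I\setminus\{i\}}\le9b\,n(\Lambda b)^{|I|-1}=\alpha\,n(\Lambda b)^{|I|}.$$
On $E_I$ we have $N_I^{t'}>n(\Lambda b)^{|I|}$. Markov's inequality and ($*$) give $\mathbb P(E_I)\le2\alpha$. So the probability of any crowding is at most $2^{D+1}\alpha=1/16$.

**Step 5: regret.** Take direction $1$. Let $E$ be the event that $\tau_\ell=t_0$ and at least half of the $n$ experiments satisfy $|\xi_1-\theta_1|\le1/100$. A fixed experiment satisfies this for at most a tenth of the points of $\ell$. Markov's inequality and ($*$) give $\mathbb P(E)\le1/5+\alpha$.

With probability at least $1/2$, there is no crowding and $E$ fails. Then $\tau_\ell=t_0$, and at least $n/2$ experiments each incur regret at least $10^{-4}a$. The expected regret per client, averaged over $\theta$, is at least $ct_0$. ∎

### A.2 Proof of Theorem 2

If $N$ is bounded or $\delta^{-q}>N$, all clients always propose $0$. This has zero leakage and regret $O(T)$, which suffices. If $\delta^{-q}<\sqrt N$, decrease $\delta$ until equality holds. So assume that $N$ is large and $A=\delta^{-q}\in[\sqrt N,N]$, and use Algorithm 1.

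We analyze its stages without truncation at round $T$, since truncation increases neither leakage nor regret. There are $O(L)$ stages, and in each of them
$$N^{-C}\le b\le N^{-c},\qquad1\le J\le CL,\qquad b\le h_j\le w\le\tfrac14\ \ (0\le j\le J),\qquad\nu\le N^C.\tag{6}$$
In particular, all proposals lie in $\mathcal X$. Call a quantity *negligible* if it is $O(e^{-cL^2})$. Call $(z,r)$ *on track* if $|z-\theta|_\infty\le r$.

**Staying on track.** The initial pair is on track. Given the earlier transcript, the votes of a stage are independent, because they use disjoint outcomes and fresh coins. In a stage that is on track, Lemma 4 shows that each updated coordinate, before projection, has mean within $r/4$ of $\theta_i$. By Hoeffding's inequality, it deviates from its mean by more than $r/4$ with probability at most $2e^{-L^2/128}$. So the probability of ever leaving the track is negligible.

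**Leakage.** The transcript is a function of the votes. Define an ideal process with the same updates and conditionally independent votes. While it is on track, a vote for coordinate $i$ has mean
$$m_i=\frac{\theta_i-z_i}{2r\sqrt K}\in[-\tfrac12,\tfrac12].$$
Otherwise its votes are fair signs. Its law depends only on $\theta$, and it too leaves the track with negligible probability.

Stop both processes when they leave the track. The divergence of a sign with mean $m'$ from one with mean $m_i$ is at most $(m'-m_i)^2/(1-m_i^2)$. There are $O(KL^3)$ votes. By Lemma 4 and the chain rule, the divergence between the stopped processes is at most
$$CKL^3\cdot\frac{\delta^2}{L^4K}=\frac{C\delta^2}L.$$
The unstopped laws therefore differ in total variation by at most $C\delta/\sqrt L$ plus a negligible term. This is at most $\delta/2$ for large $N$, because $\delta\ge N^{-1/q}$. Profiles with the same $\theta$ have the same ideal process, so the leakage is at most $\delta$.

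**Regret.** While on track, one vote and its sweeps take $O(\nu w^D)$ rounds, each with regret $O(w^2)$. Each client casts $O(L^3)$ votes. Write $\lesssim$ for inequality up to a factor $CL^C$. By (2),
$$\nu w^{D+2}\lesssim w^2(w/b)^D+b^{-2}(w/h_0)^{D+2}+\frac{(w/b)^{D+2}}{Kr^2}.\tag{7}$$
The assumption on $s$ says that $q\le D$. We also have $A^{-1/2}\le r\le1$ and $\delta^{-1/(s-1)}=A^{1/(D+2)}$. Hence
$$w/b\lesssim\max\{1,\,r(\delta r)^{-1/(s-1)}\}\le A^{1/(D+2)}.$$

- The first term of (7) is $\lesssim A^{D/(D+2)}$.
- If $h_0=w$, the second term is $b^{-2}\lesssim(\delta r)^{-2/(s-1)}+1/(Kr^2)\le A^{(2+q)/(D+2)}+A/K$.
- If $h_0<w$, the second term is $\lesssim w^{D+2}b^{-2-q}\le(w/b)^{2+q}\lesssim A^{(2+q)/(D+2)}$.
- The third term is $\lesssim(r^{-2}+r^{D-q}A)/K\le2A/K$.

So the stages cost $\lesssim A/K+A^{1-\gamma}$. The remaining rounds cost at most $CT/A\le CA/K$, since $A^2\ge KT$. Leaving the track contributes a negligible amount. Finally, regret is always $O(T)$. ∎

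### A.3 Proof of Corollary 1

For (i), $A^\gamma\ge T^{\gamma/2}$ gives $A^{1-\gamma}=O(A/K)$, so Theorems 1 and 2 match.

For (ii), the RKHS of $\mathcal K$ embeds continuously in every $C^s$. Choose $s$ so that $q\le\min\{1/2,1/(2p)\}$. Then $\gamma\ge1/(2D+4)$ and $A=\sqrt N$, and Theorem 2 applies with a larger $B$. ∎

## B Supporting Lemmas

**Lemma 1.** *Let $\eta>0$ be small. For $\mathcal F_s$, put $b=\eta^{1/(s-1)}$. For $\mathcal F_{\rm SE}$, put $b=1/m$, where $m$ is the largest odd integer at most $c_2\log\frac1\eta/\log\log\frac1\eta$ and $c_2$ is a small constant. Let $\omega(u)=(1+|u|/b)^{-2}$. Whenever $\theta$ and $\theta'=\theta+\eta e_i$ lie in $\Theta$, there is $g\in\mathcal F(\theta')$ with*
$$(g-F_\theta)^2(x)\le C\eta^2b^2\prod_{j=1}^D\omega(x_j-\theta'_j)\qquad(x\in\mathcal X).$$

*Proof.* Put $u=x-\theta'$ and $g=F_\theta+\psi$, where $\psi=\eta e^{-\eta^2/2}u_i\chi(u)$ and $\chi(0)=1$. Then $\nabla g(\theta')=0$.

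For $\mathcal F_s$, take $\chi(u)=\chi_0(u/b)$ with a fixed smooth $\chi_0$ supported in $[-1,1]^D$. The displayed bound is immediate. By scaling, $\|\psi\|_{C^s}$ is bounded in terms of $s$ and $D$, which determines $B_0$. Also $\|\psi\|_{C^2}=O(b^{s-2})$.

For $\mathcal F_{\rm SE}$, take
$$\chi(u)=e^{-|u|^2/2}\prod_jp(u_j)^2,\qquad p(t)=\frac{\sin(m\arcsin(t/2))}{mt/2}.$$
Up to sign, the numerator is the Chebyshev polynomial of degree $m$ evaluated at $t/2$. So $p$ is a polynomial of degree $m-1$, with $p(0)=1$ and absolute coefficient sum at most $3^m$. On $[-2,2]$,
$$|p(t)|\le\min\{1,2b/|t|\}\le3\sqrt{\omega(t)}.$$
Together with $|u_ip(u_i)|\le2b$, this gives the displayed bound. The functions $u^\beta e^{-|u|^2/2}/\sqrt{\beta!}$ are orthonormal in the RKHS. Hence $\psi$ has norm at most $\eta\,9^{Dm}\sqrt{(2Dm)!}\le\sqrt\eta$ for small $c_2$. Thus $g$ has norm at most $2$, and $\|\psi\|_{C^2}=O(\sqrt\eta)$.

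In both cases, $g-F_{\theta'}$ has zero gradient at $\theta'$, and its Hessian tends to zero uniformly as $\eta\to0$. So $g$ satisfies (1) at $\theta'$ with constant $1/(5D)-o(1)\ge a$. ∎

**Lemma 2.** *Let $\tau\le T$ be a random round such that $\{t<\tau\}$ is determined by the experiments of rounds $1,\dots,t$. Let $Z$ list the experiments through round $\tau$. For homogeneous objectives $f$ and $g$, put $V=v^{-2}\sum_{t<\tau}\sum_k(g-f)^2(\xi_k^{(t)})$. The two laws of $Z$ differ in total variation by at most $4\mathbb E_f\sqrt V$.*

*Proof.* The list $Z$ is a function of the seed and the outcomes of rounds $t<\tau$. The likelihood ratio of these data is $e^{M-V/2}$, where
$$M=v^{-2}\sum_{t<\tau}\sum_k(g-f)(\xi_k^{(t)})\,\varepsilon_k^{(t)}$$
and $\varepsilon_k^{(t)}$ is the noise under $f$. Whether $t<\tau$ is known before the outcomes of round $t$. So $M$ is the final value of a martingale with predictable quadratic variation $V$.

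We use the classical argument of Lenglart (1977). Stopping just before that variation exceeds $u^2$ gives
$$\mathbb P_f(|M|>u)\le\mathbb P_f(V>u^2)+u^{-2}\,\mathbb E_f\min\{V,u^2\}.$$
Integrating over $u>0$ gives $\mathbb E_f|M|\le3\mathbb E_f\sqrt V$. The total variation is at most
$$\mathbb E_f(1-e^{M-V/2})^+\le\mathbb E_f|M|+\mathbb E_f\min\{1,V/2\}\le4\mathbb E_f\sqrt V.\qquad∎$$

In the last two lemmas, the parameters are those of Sec. 4.3. We write $\|\cdot\|_b$ for the supremum of the Euclidean norm over the complex ball $\{x\in\mathbb C^D:|x-\tilde\theta|\le b\}$.

**Lemma 3.** *Suppose $H\preceq-aI$ and $\sum_j\kappa^j\|\Delta_j\|_b\le ab/4$ for some $\kappa>0$. For $|\lambda|<\kappa$, the series $x(\lambda)$ converges to a solution of (3) within $b/4$ of $\tilde\theta$. Its coefficients satisfy $|x_j|\le b\kappa^{-j}$.*

*Proof.* For $|\lambda|\le\kappa$, the right side of (3) maps the ball of radius $b$ into the ball of radius $b/4$. By Cauchy's estimate, it is $\frac12$-Lipschitz on the ball of radius $b/2$. Its iterates from $\tilde\theta$ are polynomials in $\lambda$ and converge uniformly to a fixed point. That fixed point is holomorphic in $\lambda$, and its Taylor series is the formal solution. A second use of Cauchy's estimate bounds the coefficients. ∎

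**Lemma 4.** *In the setting of Appendix A.2, condition on the transcript before a stage that is on track. Every vote for coordinate $i$ in that stage satisfies*
$$\Big|\mathbb EX-\frac{\theta_i-z_i}{2r\sqrt K}\Big|\le\frac{C\delta}{L^2\sqrt K}.$$

*Proof.* Write $f$ for the client's objective and $Q_u$ for its Taylor polynomial of degree $\lceil s\rceil-1$ at $u$.

**Local fits.** For $b\le h\le w$, the grid spacing is at most $h/L^2$. The normalized Gram matrix of the monomials in $(x-u)/h$ is therefore a fine Riemann sum for a fixed positive definite matrix, and its inverse is bounded. Least squares reproduces polynomials. So in this basis, each coefficient of $P_{u,h}-Q_u$ is a deterministic $O(h^s)$ term plus a centered Gaussian of standard deviation $O((\nu h^D)^{-1/2})=O(h\sigma(h))$. For $|\beta|\le2$ and complex $x$ with $|x-u|\le h$, this gives
$$|\partial^\beta(P_{u,h}-Q_u)(x)|\le Ch^{1-|\beta|}\big(h^{s-1}+\zeta\sigma(h)\big).\tag{8}$$
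Here $\zeta=\zeta_{u,h}$ satisfies $\mathbb P(\zeta>t)\le Ce^{-t^2/2}$. The bound holds for both real and complex noise, and with $\zeta=0$ for noiseless data.

**The pilot.** By (1), $\nabla^2f(\theta)\preceq-2aI$. Since $s>2$, there is a ball of fixed radius around $\theta$ on which
$$\nabla^2f\preceq-\tfrac32aI,\qquad|x-\theta|\le|\nabla f(x)|/a.\tag{9}$$
By (6) and a union bound, all pilot fits have $\zeta\le L$ except with negligible probability. On that event, (2) and (8) bound their errors in value and gradient by $C\rho$, and in the Hessian by $C\rho/b$.

The grid point nearest $\theta$ is then a candidate if $C_1$ is large. Hence $f(\tilde\theta)\ge f(\theta)-C\rho$ and $|\nabla f(\tilde\theta)|\le C\rho$. By (1), $\tilde\theta$ lies in the ball where (9) holds. So $|\tilde\theta-\theta|\le C\rho$ and $H\preceq-aI$. Since $b^2\le\rho$,
$$\|\nabla Q_{\tilde\theta}-G_0\|_b\le C\rho+C(\rho/b)b+Cb^2\le C\rho.$$
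Condition on such a first sweep from now on. Let $\zeta$ be the largest of the variables in (8) over the $J$ fits of the second sweep. Then
$$\|\Delta_j\|_b\le C\big(2^{-j}\rho+\zeta\sigma(h_j)\big)\qquad(1\le j\le J).\tag{10}$$

**Bias.** Use a bar for quantities computed from a noiseless second sweep. The complex noise variables are independent and rotation invariant, so every nonconstant monomial in them has mean zero. Each $x_j$ is a polynomial in the complex data, without conjugates. Hence $\mathbb Ex_j=\bar x_j$, which is real.

By (10), $\sum_j2^j\|\bar\Delta_j\|_b\le CJ\rho\le Cb/L$. So Lemma 3 applies with $\kappa=2$ and gives
$$|\mathbb E\hat\theta-\bar x(1)|\le b2^{-J}\le2L^2b^{s-1}.$$
The point $\bar x(1)$ is a real zero of $\bar G_J$ within $b/4$ of $\tilde\theta$. By (8), Taylor's theorem and $h_J^{s-1}\le2b^{s-1}$, we get $|\nabla f(\bar x(1))|\le Cb^{s-1}$. Now (9) yields
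$$|\mathbb E\hat\theta-\theta|\le CL^2b^{s-1}\le C\delta r/L^2.\tag{11}$$

**Clipping.** Put $\Gamma=\max\{1,L\sigma(b)/\rho\}$ and $Y=\max\{1,\zeta/L\}$. The sequence $\log h_j$ is concave, so $\log\sigma(h_j)$ is convex. At the endpoints, $L\sigma(h_0)\le\rho$ and $L\sigma(h_J)\le\Gamma\rho$. Therefore
$$L\sigma(h_j)\le\Gamma^{j/J}\rho\qquad(0\le j\le J).$$
With $\kappa=\Gamma^{-1/J}/Y$, (10) gives $\sum_j\kappa^j\|\Delta_j\|_b\le CJ\rho$. Lemma 3 applies again, and $|x_j|\le b\Gamma Y^J$ for $j\le J$. By (2) and $b\le r\sqrt K/L^4$,
$$|\hat\theta-\theta|\le CL\big(b+L^3\sigma(b)\big)Y^J\le r\sqrt K\,Y^J.$$
The stage is on track, so $|\hat\theta_i-z_i|/(2r\sqrt K)\le Y^J$. Clipping can thus occur only when $\zeta>L$. Since $J\le CL$, it changes the mean by at most
$$\mathbb E[Y^J;\zeta>L]\le\mathbb E[e^{C\zeta};\zeta>L],$$
which is negligible. Failed pilots also contribute a negligible amount, because $|X|=1$. Dividing (11) by $2r\sqrt K$ completes the proof. ∎
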